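# A Threshold for Multimodality of the Likelihood in Variance-Component Models with Many Wishart Components

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a variance-component model has more components than observations, likelihood algorithms can stop at different points, and many local optima have been suspected. We study this question for $n$ observations and $m$ independent Wishart components of rank $r$, where $\ln n\ll r\ll n\ll m$ and $\ln m\le n^{1/3}$. The deciding quantity is $c=\lim(\ln m)/r$, with critical value $c_*=(\sqrt2-1-\ln\sqrt2)/2\approx0.0338$. Suppose that $c<c_*$ and that any $n/r$ components explain a vanishing share of the variance. Then, with probability tending to one, the maximum likelihood estimate is the only Karush–Kuhn–Tucker point in a window of log-likelihood values of width proportional to $n$. Parameter-expanded coordinate descent converges to it from an explicit starting point. If $c>c_*$ and the response is pure noise, the expected number of strict local optima in the corresponding window is exponential in $n$. We also show that the restriction to a window cannot be removed.

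**Keywords:** linear-mixed models; maximum likelihood estimation; coordinate descent; Kac–Rice formula

## 1. Introduction

Variance-component models divide the variability of a response among several known sources. In genetics each source may be a genomic region, and there can be more regions than individuals.

Once the fixed effects have been removed by restricted maximum likelihood, one observes $y\in\mathbb R^n$ and minimizes

$$G(\gamma)=y^\top\Omega^{-1}y+\ln\det\Omega,\qquad \Omega=\Omega(\gamma)=\sum_{i=0}^m\gamma_iV_i,\qquad\gamma_i\ge0. \tag{1}$$

Here $V_0=I$, the other $V_i$ are positive semi-definite, and $G=\infty$ when $\Omega$ is singular. The minimizer is the maximum likelihood estimate (MLE). A Karush–Kuhn–Tucker (KKT) point is a $\gamma$ such that, for every $i$,

$$y^\top\Omega^{-1}V_i\Omega^{-1}y\le\operatorname{tr}(\Omega^{-1}V_i),\quad\text{with equality if }\gamma_i>0. \tag{2}$$

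Mathur, Moka and Botev [1] introduced the parameter-expanded coordinate-descent algorithms PX-CD and PXI-CD for this problem. As with the MM algorithm [2], their guarantees concern first-order conditions only. On genetic data with $m>n$, they found that PXI-CD and MM reach different objective values, and they suspected that $G$ then has many more local minima.

We examine this suspicion for the random design used in the simulations of [1]. Up to a rescaling of the coordinates, that design is

$$V_i=Z_iZ_i^\top,\qquad Z_i\in\mathbb R^{n\times r}\ \text{with independent }\mathcal N(0,1/n)\text{ entries}. \tag{3}$$

First, we show that spurious minima can be abundant. If $r$ divides $n$ and $y$ is independent of the design, the expected number of strict local minima is at least $n^{-29}m^{-6/r}\binom m{n/r}$.

Our main result concerns the low values of $G$, which are the ones that matter to a well-initialized descent method. Let $\ln n\ll r\ll n\ll m$ and $\ln m\le n^{1/3}$. In this regime the transition occurs far beyond $m=n$, at $\ln m\sim c_*r$, where

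$$c_*=\tfrac12\big(\sqrt2-1-\ln\sqrt2\big)=0.03381\ldots$$

Below the threshold, suppose that any $n/r$ components explain a vanishing share of the variance. Then, with high probability, no KKT point other than the MLE comes within $\eta n$ of the minimum of $G$, for some constant $\eta>0$. After a simple screening step, PX-CD and PXI-CD converge to the MLE. This covers every polynomially large $m$ in the stated regime. Above the threshold, for a pure-noise response, the corresponding sublevel set contains exponentially many strict local minima in expectation.

Multiple optima are known to occur in small mixed models [3]. The concavity results of Zwiernik, Uhler and Richards [4] need more replicates of $y$ than its dimension, whereas we have one replicate. For $r=1$, problem (1) is sparse Bayesian learning, whose local minima Wipf and Rao [5] related to bases of the design. Xiao and Slock [6] analyze a selected KKT branch of that problem under regularity assumptions, without identifying it as the global optimum.

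Locating a transition through the expected number of critical points follows Fyodorov [7], and the approach has recently been developed for empirical risks [8,9]. The objective (1) is not a sum over observations, and its KKT points lie on the faces of a very large orthant. We parametrize them by the direction of $\Omega^{-1}y$, which leads to a tractable counting formula.

Section 2 constructs the spurious minima. Section 3 shows that every nearly optimal $\Omega$ is close to a multiple of the identity. Section 4 counts the KKT points among such matrices and proves the two threshold theorems. Auxiliary estimates are in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm or the size of a set, $\|\cdot\|$ is the operator norm, and $Z_T$ collects the blocks $Z_i$ with $i\in T$. The positive constants $C$ and $\delta$ may change from line to line.

## 2. Spurious Local Minima

If $Z_S$ is square, then $G$ has exactly one stationary point on the face with support $S$. This point becomes a local minimum over the whole orthant when $Z_S$ is nearly singular in a direction nearly orthogonal to $y$. We do not optimize the exponents below.

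**Theorem 1** (Minima on Square Supports). *Let $r$ divide $n$, let $m\ge n/r$, and let $y\ne0$ be independent of the design (3). For all large $n$, the expected number of strict local minima of $G$ is at least*

$$n^{-29}m^{-6/r}\binom m{n/r}.$$

*If $r\ge12$ and $m\ge n^{60}$, the number itself exceeds this bound with probability tending to one.*

**Proof.** By invariance, take $y=e_1$ and give the $Z_i$ standard normal entries. Fix $S$ of size $k=n/r$ and put $b=Z_S^{-1}e_1$. On this face,

$$G=\sum_{i\in S}\big(|b_i|^2/\gamma_i+r\ln\gamma_i\big)+\text{const},$$

which has a non-degenerate minimum at $\gamma_i=|b_i|^2/r$. At that point $u=\Omega^{-1}e_1$ satisfies $Z_S^\top u=p$, where $p_i=rb_i/|b_i|^2$. Also $u_1=b^\top p=n$.

Let $z$ and $x$ be the first two rows of $Z_S$, let $X'$ contain the other rows, and let $E=\ker X'$, a plane. Write the projection of $x$ on $E$ as $\epsilon'd$ with $|d|=1$, and let $\hat b\in E$ be a unit vector orthogonal to $d$. Then $b=\hat b/\zeta$, where $\zeta=z^\top\hat b$.

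With probability tending to one, $s_{\min}(X')\ge1/n$, every $|\hat b_i|\ge n^{-2}$, and the projections of $x$ and $z$ on $E^\perp$ have norm at most $n$. These events are independent of $(\epsilon',\zeta,d^\top z)$. Put $K=e^2(nm)^{4/r}$ and $\epsilon=1/(3n^6\sqrt K)$, and require in addition that

$$\epsilon/2\le\epsilon'\le\epsilon,\qquad n^{-3}\le|\zeta|\le2n^{-3},\qquad|d^\top(p-nz)|\le\epsilon'.$$

The second condition gives $|p|\le2$, and $p$ does not depend on $d^\top z$. Hence the combined event $\mathcal E_S$ has probability $p_0\ge\delta\epsilon^3n^{-4}\ge\delta n^{-28}m^{-6/r}$.

On $\mathcal E_S$, projecting $Z_S^\top u=p$ on $d$ gives $|u_2|\le1$. The bound on $s_{\min}(X')$ then gives $|u|\le3n^3$. Moreover,

$$\lambda_{\min}(\Omega)\le|b|^2s_{\min}(Z_S)^2\le n^6\epsilon^2.$$

Thus $\Omega^{-1}\succeq K|u|^2ww^\top$ for a unit vector $w$, and (2) is strict for $i=0$. For $j\notin S$, strictness can fail only if $|Z_j^\top u|^2/|u|^2\ge K|Z_j^\top w|^2$. This has probability at most

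$$\mathbb P(\chi^2_r\ge r\sqrt K)+\mathbb P(\chi_r^2\le r/\sqrt K)\le2(e/\sqrt K)^{r/2}=2/(nm).$$

Given $\mathcal E_S$, the point is therefore a strict local minimum with probability at least $1-2/n$. This proves the first claim.

The proportion of sets $S$ satisfying $\mathcal E_S$ is a U-statistic with variance at most $kp_0/m$ [10]. Under the additional assumptions this variance is $o(p_0^2)$. Chebyshev's and Markov's inequalities give the second claim. □

## 3. The Near-Optimal Window

Put $\rho=r/n$, so that $\mathbb EV_i=\rho I$. We call $s(\gamma)=\gamma_0+\rho\sum_{i\ge1}\gamma_i$ the *mass* of $\gamma$.

**Assumption 1.** *The design is (3). As $n\to\infty$, we have $r/\ln n\to\infty$, $r/n\to0$, $m/n\to\infty$, $\ln m\le n^{1/3}$ and $(\ln m)/r\to c\in[0,\infty)$.*

**Assumption 2.** *Given the design, $y\sim\mathcal N(0,\Omega(\gamma^\circ))$ for a deterministic $\gamma^\circ\ne0$. The $\lceil n/r\rceil$ largest of $\gamma_1^\circ,\dots,\gamma_m^\circ$ carry a vanishing fraction of the mass of $\gamma^\circ$.*

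Assumption 2 allows pure noise, meaning $\gamma^\circ_i=0$ for $i\ge1$. It also allows a signal of any strength spread over many components, together with a few individually detectable ones.

Let $J(x)=(x-1-\ln x)/2$, and let $\underline a\le1\le a$ solve $J(x)=c$. Thus $c<c_*$ means $a<\sqrt2$. Let $G_0=n+n\ln(|y|^2/n)$ be the best value of $G$ obtainable with $V_0$ alone. The *window* of width $\eta$ is

$$\mathcal W_\eta=\{\gamma\ge0:\ G(\gamma)\le G_0-n\ln a+\eta n\}. \tag{4}$$

Assumption 1 is in force from now on. We work with a pure-noise response and pass to Assumption 2 in the last step of the proof of Theorem 2. By scaling, we may take $y=\sqrt n\,\hat y$ with $\hat y$ uniform on the unit sphere.

Fix any sequence $\eta_n\to0$ with $n\eta_n\to\infty$, and write $\mathcal W=\mathcal W_{\eta_n}$. An event is *negligible* if its probability is $o(e^{-\eta_nn})$. All $o(\cdot)$ terms are deterministic and uniform in $\gamma$. If an estimate with error $\epsilon$ fails with probability at most $e^{-\delta(\epsilon)n}$, then it holds with error $o(1)$ outside a negligible event.

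### 3.1. Properties of the Design

Define

$$\Phi_\gamma(t)=\gamma_0t+\rho\sum_{i\ge1}\ln(1+t\gamma_i)-\ln t-1.$$

**Lemma 1.** *With probability tending to one, the design has the following properties.*

*(a) If $\gamma$ has mass $s$ and $\gamma_i\le\theta$ for $i\ge1$, then $\|\Omega-sI\|_F^2\le n(2\theta s+o(1)s^2)$. Moreover, for all unit $v$,*

$$(1-o(1))\sqrt{\underline as}-(1+o(1))\sqrt\theta\le\sqrt{v^\top\Omega v}\le(1+o(1))(\sqrt{as}+\sqrt\theta).$$

*(b) $\|Z_T^\top Z_T-I\|\le C\sqrt{\rho|T|}$ whenever $\rho|T|\le1$, and $|\operatorname{tr}V_i-r|\le Cr/\sqrt n$ for $i\ge1$.*

*(c) $\|\sum_{i\ge1}\xi_i(V_i-\rho I)\|_F^2=(1+o(1))r|\xi|^2$ whenever $\xi$ has at most $n\ln n$ non-zero entries.*

*(d) For fixed $\beta>1$, we have $\sum_{i\in T}V_i\succeq\delta I$ whenever $\rho|T|\ge\beta$.*

*(e) For fixed $L,\mu>0$, uniformly over $\gamma$ whose mass and entries are at most $L$,*

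$$\tfrac1n\ln\det(\Omega+\mu I)=\min_{t>0}\{\Phi_\gamma(t)+\mu t\}+o(1).$$

*The same holds if $L\to\infty$ and $\mu\to0$ slowly enough.*

*(f) There is no pair of a unit vector $u$ and a matrix $0\preceq M\preceq3I$ with $\operatorname{tr}M=n$ such that $nu^\top V_iu\le\operatorname{tr}(MV_i)$ for all $i\ge1$.*

The proof is in Appendix A. We call this event $\mathcal D$. It does not involve $y$ or $\eta_n$.

For deterministic weights $\gamma_i\le\theta$ of bounded mass and $\epsilon\le1$, Bernstein's inequality and a net of the sphere [11] give the stronger bound

$$\mathbb P\Big(\Big\|\sum_{i\ge1}\gamma_i(V_i-\rho I)\Big\|>\epsilon\Big)\le2\cdot9^ne^{-\delta\epsilon^2n/\theta}. \tag{5}$$

We also use Gordon's inequality [12,13]. Let $Z=[Z_1,\dots,Z_m]$, and let $g\in\mathbb R^{mr}$ and $g'\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Let $v$ and $b$ range over compact sets of unit vectors, let $\omega$ range over a compact set, and let $\psi(v,\omega,b)$ be continuous. Then

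$$\mathbb P\Big(\min_{v,\omega}\max_b\,[v^\top Zb+\psi]\le0\Big)\le2\,\mathbb P\Big(\min_{v,\omega}\max_b\,[g'^\top v+g^\top b+\psi]\le0\Big). \tag{6}$$

The roles of $v$ and $b$ may be exchanged.

### 3.2. Localization

Call $\gamma$ *normalized* if $\hat y^\top\Omega^{-1}\hat y=1$. Every KKT point is normalized, and a normalized point of $\mathcal W$ satisfies $\frac1n\ln\det\Omega\le-\ln a+\eta_n$.

**Lemma 2.** *Let $c\le c_*$ and $\mu=0.0045$. On $\mathcal D$, outside a negligible event, every normalized $\gamma\in\mathcal W$ satisfies*

$$\gamma_0+a\rho\sum_{i\ge1}\frac{\gamma_i}{1+\gamma_i}\ge1-o(1), \tag{7}$$

$$\tfrac1n\ln\det(\Omega+\mu I)\le-\ln a+0.2613. \tag{8}$$

**Proof.** Fix $\epsilon>0$ and an angle $\phi\in[0,\pi/2]$. We claim that, with probability $1-e^{-\delta n}$, every $b$ admits a unit vector $v$ at angle $\phi$ from $\hat y$ such that

$$v^\top Zb\le\sqrt{(a+\epsilon)\rho}\sum_i|b_i|-(\sin\phi-\epsilon)|b|.$$

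By Chernoff's bound, $g$ lies in $\{g:\max_i|g_i|^2\le(a+\epsilon)\rho\}$ with probability tending to one. By Gaussian concentration, it lies within $\epsilon/3$ of this set with probability $1-e^{-\delta n}$. With a similar probability, $\min_vg'^\top v\le-\sin\phi+\epsilon/3$. The claim follows from (6).

A normalized $\gamma$ gives a representation $\hat y=Zb+e$ with $\sum_i|b_i|^2/\gamma_i+|e|^2/\gamma_0=1$, where $0/0=0$. Multiply this representation by $v^\top$, and optimize over an $\epsilon$-grid of angles. Letting $\epsilon\to0$ slowly, we obtain

$$(1-o(1))\sqrt{1+|b|^2}\le\sqrt{a\rho}\sum_i|b_i|+|e|.$$

By Cauchy–Schwarz, the square of the right side is at most $1+|b|^2$ times the left side of (7). This proves (7).

For (8), let $T$ index the $k_0=\lceil3/\rho\rceil$ largest of $\gamma_1,\dots,\gamma_m$. Let $\theta$ be the smallest of these, let $s$ be the remaining mass, and put $\tau=\|\Omega-\sum_T\gamma_iV_i\|$. Since $a<1.42$ and $\underline a>0.67$, Lemma 1(a) gives

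$$\sqrt\tau\le\sqrt{1.42s}+(1+o(1))\sqrt\theta,\qquad\sqrt{\lambda_{\min}(\Omega)}\ge\sqrt{0.67(s+3\theta)}-(1+o(1))\sqrt\theta.$$

Now $\sqrt{1.42s}+4.5\sqrt\theta\le\sqrt{8.17(s+3\theta)}$ and $8.17<0.67\cdot3.5^2$. Hence $\tau\le12.25\lambda_{\min}(\Omega)$.

Raise each coefficient of $\tau I+\sum_T\gamma_iV_i$ to at least $\lambda_{\min}(\Omega)/n^2$, and then to the next integer power $1.001^{j}$. The resulting matrix $\Omega'$ satisfies $\Omega\preceq\Omega'\preceq13.3\,\Omega$.

For a positive definite $A$, we have $\mathbb E(\hat y^\top A\hat y)^{-n/2}=(\det A)^{-1/2}$. Given the design, $T$ and the exponents $j$, the variable

$$\mathbf 1\{\hat y^\top\Omega'^{-1}\hat y\le1\}\,\det\Big(\frac{I+0.06\,\Omega'^{-1}}{1.06}\Big)^{1/2}$$

therefore has mean at most one. Sum these variables over $T$ and $j\in\mathbb Z^{k_0+1}$ with weights $\prod_l(1+j_l^2)^{-1}$. By Markov's inequality, the sum is at most $e^{3cn+o(n)}$ outside a negligible event.

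Put $\mathcal L=\ln\det(I+\mu\Omega^{-1})$. We have $\lambda_{\min}(\Omega)\ge\mu e^{-\mathcal L}$ and $\ln\det(\Omega+\mu I)\le n+\mathcal L$, so all exponents in $\Omega'$ are $O(n+\mathcal L)$. Since $13.3\mu\le0.06$,

$$\mathcal L\le n(6c+\ln1.06)+o(n)+O\big(k_0\ln(n+\mathcal L)\big).$$

Finally, $k_0\ln n=o(n)$ and $6c_*+\ln1.06<0.2612$, which gives (8). □

**Proposition 1** (Shape of the Window). *Let $c\le c_*$. There is a sequence $\theta\to0$ such that the following holds on $\mathcal D$, outside a negligible event. For $\gamma\in\mathcal W$, put $T=\{i\ge1:\gamma_i>\theta\}$. Then $\rho|T|=o(1)$, the entries outside $T$ have mass $1/a+o(1)$, and*

$$\Omega\succeq0.4I,\qquad\|\Omega^{-1}-aI\|_F^2=o(n),\qquad\ln\det(a\Omega)=o(n),\qquad|\Omega^{-1}\hat y|=1+o(1). \tag{9}$$

*Moreover, $G(\gamma)=G_0-n\ln a+o(n)$.*

**Proof.** First let $\gamma$ be normalized. Cap the entries $\gamma_i$, $i\ge1$, at a level that tends slowly to infinity. If the left side of (7) then exceeds 2, scale the vector down until it equals 2. Call the result $\gamma'$, write $\Phi=\Phi_{\gamma'}$, and put

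$$\pi_0=\gamma_0',\qquad\pi_i=\frac{a\rho\gamma_i'}{1+\gamma_i'},\qquad P=\sum_{i\ge0}\pi_i\in[1-o(1),2].$$

Let $\ell_0=0$, $\ell_i=\ln(1+t\gamma'_i)$ and $\chi(\ell)=\ell/(e^\ell-1)$. Then

$$\Phi(t)+\ln a=\Big(1-\frac1a\Big)\gamma_0't+\frac1a\sum_{i\ge0}\pi_i\big(\ell_i+t\chi(\ell_i)\big)-\ln\frac ta-1. \tag{10}$$

Define $\Psi(\ell,t)=(\ell+t\chi(\ell))/a-\ln(t/a)-1$. For $t$ in a compact range, if (10) is at most a constant $C$, then the average of $\Psi(\ell_i,t)$ with weights $\pi_i/P$ is at most $C+o(1)$. Appendix B shows that

$$\Psi(\ell,7)\ge0.266,\qquad\Psi(\ell,t)+\mu t\ge0.266\quad(t\ge7). \tag{11}$$

It also shows that $\Psi\ge0$ for $t\le7$, with equality only at $(\ell,t)=(0,a)$.

By (8) and Lemma 1(e), some $t_1\le1/\mu$ satisfies $\Phi(t_1)+\mu t_1+\ln a\le0.262$. Since $\Phi(t)\ge-\ln t-1$, we have $t_1>1/4$. By (11), $t_1<7$ and $\Phi(7)+\ln a\ge0.265$. The function $\Phi$ is convex in $\ln t$, so $7\Phi'(7)\ge3\delta_0$ for an absolute $\delta_0>0$. Therefore

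$$7\gamma_0+\rho\sum_{i\ge1}\min(7\gamma_i,1)\ge1+3\delta_0.$$

Either $7\gamma_0\ge\delta_0$, or the vector $(\min(7\gamma_i,1))_{i\ge1}$ dominates a convex combination of indicators of sets of size at least $(1+\delta_0)/\rho$. In both cases $\Omega\succeq\delta I$, using Lemma 1(d) in the second.

We can now apply Lemma 1(e) with a shift that tends slowly to zero. It gives a $t$ with $\Phi(t)+\ln a\le o(1)$. This $t$ lies in $[1/4,7]$, because $\Phi$ increases beyond 7. By (10) and the properties of $\Psi$, we get $t\to a$, $P\to1$ and $(a-1)\gamma_0'\to0$. Also, for each fixed $\theta>0$, the entries above $\theta$ have total $\pi$-weight $o(1)$. In particular, $\gamma$ was not scaled down. Letting $\theta\to0$ slowly proves the claims about $T$ and the mass.

Put $R=\Omega-\sum_T\gamma_iV_i$. Lemma 1(a) gives

$$0.47I\preceq R\preceq(1+o(1))I,\qquad\|R-I/a\|_F^2=o(n).$$

The matrix $\Omega-R$ is positive semi-definite of rank $o(n)$. Together with the definition of $\mathcal W$, this proves the first three claims in (9) and the value of $G$.

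There are $e^{o(n)}$ possible sets $T$. Outside a negligible event, the projection of $\hat y$ on the range of each $Z_T$ therefore has norm $o(1)$. Hence some $v=\hat y+o(1)$ satisfies $Z_T^\top v=0$ and $v^\top\hat y=1$. Then

$$(v-\Omega^{-1}\hat y)^\top\Omega(v-\Omega^{-1}\hat y)=v^\top Rv-1\le o(1),$$

which proves the last claim in (9).

Finally, for normalized $\gamma$ we have $G(\lambda\gamma)=G(\gamma)+2nJ(1/\lambda)$. Every point of $\mathcal W$ is thus a $1+o(1)$ multiple of a normalized point of $\mathcal W$. □

## 4. Counting KKT Points

### 4.1. A Kac–Rice Formula

Given a KKT point, let $u$ be the unit vector along $\Omega^{-1}y$, and multiply $\gamma$ by $|\Omega^{-1}\hat y|^2$. After this rescaling, $u^\top\Omega u=1$ and $\hat y=\Omega u/|\Omega u|$, and (2) becomes

$$nu^\top V_iu\le\operatorname{tr}(\Omega^{-1}V_i),\quad\text{with equality if }\gamma_i>0. \tag{12}$$

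Suppose that $\gamma_0=0$ and the support is $\{1,\dots,k\}$. We may assume $k<n(n+1)/2$. Otherwise the active $V_i$ almost surely span all symmetric matrices, and (12) forces the impossible identity $\Omega^{-1}=nuu^\top$. The active $V_i$ are then almost surely linearly independent. Up to a positive factor, the Hessian of $G$ on this face is

$$H=2nU^\top\Omega^{-1}U-F,\qquad U=[V_1u,\dots,V_ku],\qquad F_{ij}=\operatorname{tr}(\Omega^{-1}V_i\Omega^{-1}V_j).$$

Rotate $u$ to $e_1$. Write the first row of $Z_i$ as $z_i=\sqrt{\rho\alpha_i}\,\hat z_i$ with $|\hat z_i|=1$, and call the remaining rows $X_i$. Under (3), the variables $\alpha_i,\hat z_i,X_i$ are independent, and $\alpha_i$ has the density $f$ of $\chi^2_r/r$. Put

$$X=[X_1,\dots,X_k],\quad B=\sum_i\gamma_iX_iX_i^\top,\quad\bar\alpha=\frac{\operatorname{tr}B^{-1}}n,\quad\tau_i=\frac{\operatorname{tr}(B^{-1}X_iX_i^\top)}r.$$

We now solve the equalities in (12) for $\alpha$. Let $x_i=\sqrt{\rho\gamma_i\alpha_i}$, and let $e=(e_i)_i$ be the projection of $(x_i\hat z_i)_i$ on the kernel of $[\sqrt{\gamma_i}X_i]_i$. The Schur complement formula gives

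$$|e|^2=1/(\Omega^{-1})_{11},\qquad\gamma_i\operatorname{tr}(\Omega^{-1}V_i)=r\gamma_i\tau_i+|e_i|^2/|e|^2.$$

When $(\Omega^{-1})_{11}<4$, the equalities in (12) therefore read

$$x_i=\Theta_i(x):=n^{-1/2}\Big(r\gamma_i\tau_i+\frac{|e_i|^2}{\max(|e|^2,1/4)}\Big)^{1/2}. \tag{13}$$

The map $e\mapsto e/\max(|e|,1/2)$ is 2-Lipschitz, so $\Theta$ is $2/\sqrt n$-Lipschitz. Its unique fixed point defines $\alpha$ as a function of $(\gamma,X,\hat z)$.

Finally, let $q$ be the conditional probability that one further independent block violates the inequality in (12).

**Lemma 3** (Counting Formula). *Let $\mathcal P$ be a property of $(u,\gamma,Z_1,\dots,Z_k)$ that is invariant under rotations and relabeling. Suppose that it implies $u^\top\Omega^{-1}u<4$ and $\operatorname{tr}\Omega^{-1}>n$. The expected number of KKT points with $\gamma_0=0$, exactly $k$ non-zero entries and property $\mathcal P$ is*

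$$e^{O(k/\sqrt n)}\binom mk\int_{(0,\infty)^k}\mathbb E\Big[\mathbf 1_{\mathcal P}\,\frac{\det\Omega}{|\Omega u|^n}\,|\det(H/r)|\,(1-q)^{m-k}\prod_{i=1}^kf(\alpha_i)\Big]d\gamma. \tag{14}$$

*The expectation is over $(X,\hat z)$, with $\alpha$ given by (13). Almost surely, all inactive inequalities are strict at these points.*

**Proof.** For $u\in\mathbb R^n$, the equalities in (12) say that $\gamma$ is a critical point of the strictly concave function $\ln\det\Omega-nu^\top\Omega u$. They define a smooth function $\gamma(u)>0$ on an open cone. The map $u\mapsto\Omega(\gamma(u))u$ is homogeneous of degree $-1$, and its derivative is $\Omega-2nUF^{-1}U^\top$. The induced map $u\mapsto\hat y$ on the unit sphere thus has Jacobian

$$\frac{\det\Omega}{|\Omega u|^n}\,\frac{|\det H|}{\det F}.$$

Since $\hat y$ is uniform, the area formula expresses the expected count for one support as the expectation of this Jacobian over the design and a uniform $u$. By rotation invariance, we can fix $u$ to be the first coordinate vector. The inactive blocks contribute $(1-q)^{m-k}$, whether their inequalities are taken to be strict or weak.

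It remains to change variables from $\alpha$ to $\gamma$, which is one-to-one by (13). Consider the equations $\alpha_i-\operatorname{tr}(\Omega^{-1}V_i)/r=0$. Their derivative in $\gamma$ is $F/r$, and their derivative in $\alpha$ is diagonally similar to $I-\Theta'$. Hence $d\alpha=e^{O(k/\sqrt n)}\det(F/r)\,d\gamma$. □

Put $h=(a-1)/2$ and $\Delta=r\sum_i(1-\tau_i/\bar\alpha)$.

**Lemma 4.** *Suppose that the equalities in (12) hold, $\|\Omega^{-1}\|=O(1)$, $\operatorname{tr}\Omega^{-1}\ge n$ and $\bar\alpha=a+o(1)$.*

*(a) With $h'=(\bar\alpha-1)/2+1/r\ge0$,*

$$q=(1+o(1))\mathbb P(\chi_r^2>r\bar\alpha),\qquad\frac{f(\bar\alpha)}q=\frac{r(h+o(1))}a,\qquad\prod_if(\alpha_i)\le f(\bar\alpha)^ke^{h'\Delta}.$$

*(b) Let $k\rho\to\infty$. For each $\gamma$ there is a function $Y$ of $X$ with $\mathbb Ee^{\lambda Y}\le e^{C\lambda^2k\rho}$ for all real $\lambda$, which has the following property. Whenever the hypotheses above hold and $\frac12k\rho I\preceq XX^\top\preceq2k\rho I$, we have $\Delta\le n+Y$. If also $Y=o(n)$, then $\Delta=n+o(n)$.*

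**Proof.** (a) We have $\Omega^{-1}=\operatorname{diag}(0,B^{-1})+pp^\top$ with $|p|=O(1)$. Hence $\bar\alpha\ge1-O(1/n)$, and so $h'\ge0$.

A new block $\tilde Z$, with first row $\tilde z$ and remaining rows $\tilde X$, violates (12) when

$$n|\tilde z|^2>\operatorname{tr}(B^{-1}\tilde X\tilde X^\top)+|\tilde Z^\top p|^2.$$

This event lies between two events of the form $(1-O(1/n))\chi_r^2>r\bar\alpha+\xi$. Here $\xi$ depends only on $\tilde X$, and $\mathbb Ee^{|\xi|}\to1$ because $\rho\to0$. The hazard rate of $\chi_r^2$ is at most $1/2$, which gives the formula for $q$. At $r\bar\alpha$ this hazard rate tends to $h/a$, which gives the second claim.

Finally, $f$ is log-concave, $-(\ln f)'(\bar\alpha)=rh'/\bar\alpha$, and $\alpha_i\ge\tau_i$. This gives the third claim.

(b) Put $d=kr$ and $Q=nXX^\top$. Let $A$ be the matrix $Q^{1/2}B^{-1}Q^{1/2}$ divided by its trace. It depends only on $Q^{-1/2}X$, so it is independent of the Wishart matrix $Q$. Direct substitution gives

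$$\Delta=d-1/\operatorname{tr}(AQ^{-1}).$$

The hypotheses imply $\|A\|\le C/n$. Let $Q_*$ be $Q$ with its eigenvalues raised to at least $d/4$. Define

$$Y=(d-n)^2\big(\operatorname{tr}(AQ_*^{-1})-\mathbb E[\operatorname{tr}(AQ_*^{-1})\mid A]\big)$$

when $\|A\|\le C/n$, and $Y=0$ otherwise. As a function of a standard Gaussian matrix, $Q_*^{-1}$ is $Cd^{-3/2}$-Lipschitz in Frobenius norm. Gaussian concentration, conditional on $A$, gives the moment bound.

We have $\mathbb EQ^{-1}=I/(d-n)$, and the truncation lowers this mean by $O(e^{-\delta d})$. Convexity of $1/x$ gives $\Delta\le n+Y$, and a first-order expansion gives the last claim. □

### 4.2. The Hessian

Let $W=[X_1\hat z_1,\dots,X_k\hat z_k]$, which has independent $\mathcal N(0,1/n)$ entries. Put $K_{ij}=H_{ij}/(r\alpha_i\alpha_j)$. The next lemma says that $K$ behaves like $2W^\top W-I$.

For a set $T$, let $\Pi$ project onto the orthogonal complement of the spaces $X_i(\hat z_i^\perp)$, $i\in T$. This projection is independent of $W$. Put $\lambda=\min\{1,\lambda_{\min}(W^\top\Pi W)\}$.

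**Lemma 5.** *Suppose that the equalities in (12) hold, $k=O(n)$, and the active blocks satisfy Lemma 1(b,c). Suppose also that $\rho|T|=o(1)$ and, in operator norm,*

$$R:=\sum_{i\notin T}\gamma_iV_i=\operatorname{diag}(1,I/a)+o(1). \tag{15}$$

*Put $b_i=a/(1+a\gamma_i)$ for $i\in T$ and $b_i=a$ otherwise. Then:*

*(a) $\alpha_i=(1+o(1))b_i$ for all $i$, and $K$ has trace norm at most $4k$.*

*(b) $K\succeq(2\lambda-1-o(1))I$ on $\mathbf 1^\perp$. Also $\det K=k\rho\det(K|_{\mathbf 1^\perp})$, and $K\succ0$ if $K|_{\mathbf 1^\perp}\succ0$.*

*(c) If $k/n\to\kappa>0$ and the spectral distribution of $W^\top W$ converges, then those of $K$ and $2W^\top W-I$ have the same limit.*

**Proof.** Put $M=I/a+\sum_T\gamma_iV_i$. By (15),

$$(1-o(1))M\preceq\Omega\preceq(1+o(1))(M+uu^\top).$$

Let $S=T\cup\{i\}$, and let $\mathsf b$ be block diagonal with blocks $b_jI_r$. The Woodbury identity and Lemma 1(b) give

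$$Z_S^\top M^{-1}Z_S=\mathsf b^{1/2}(I+o(1))\mathsf b^{1/2}. \tag{16}$$

Adding $uu^\top$ to $M$ changes $\operatorname{tr}(M^{-1}V_i)$ by a fraction $O(1/r)$. Thus $\alpha_i$ and $\|Z_i^\top\Omega^{-1}Z_i\|$ are both $(1+o(1))b_i$.

Write $K=K^+-K^-$ according to the two terms of $H$. Both matrices are positive semi-definite, with diagonal entries at most $2+o(1)$ and $1+o(1)$, respectively. This proves (a).

The vector $\zeta^0=(\alpha_i\gamma_i)_i$ has entries in $[0,1]$ and sum $1/\rho$. By (12), $K\zeta^0=K^-\zeta^0=\mathbf 1$. This gives the last two claims in (b).

Now let $\zeta\perp\mathbf 1$ and $\xi_i=\zeta_i/\alpha_i$. We first show that

$$\zeta^\top K^-\zeta\le(1+o(1))|\zeta|^2. \tag{17}$$

The left side is at most $(1+o(1))\|M^{-1/2}DM^{-1/2}\|_F^2/r$, where $D=\sum_i\xi_iV_i$. Write $D=D_T+D_1+\rho\sigma I$, with

$$D_T=\sum_{i\in T}\xi_iV_i,\qquad D_1=\sum_{i\notin T}\xi_i(V_i-\rho I),\qquad\sigma=\sum_{i\notin T}\xi_i.$$

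By (12),

$$-\sum_{i\in T}\zeta_i=\sum_{i\notin T}\zeta_i=\tfrac1r\langle\Omega^{-1}-aI,D_1\rangle+\tfrac ar\operatorname{tr}D_1+(a+o(1))\sigma.$$

Since $\|\Omega^{-1}-aI\|_F^2=o(n)$, Lemma 1(b,c) gives $\rho\sigma^2=o(|\zeta|^2)$. The term $\rho\sigma I$ can therefore be discarded.

By (16) and Lemma 1(c), the terms $D_T$ and $D_1$ contribute at most $(1+o(1))\sum_T\zeta_i^2$ and $(1+o(1))\sum_{i\notin T}\zeta_i^2$. For their cross term, (16) gives $M^{-1}Z_T\mathsf b^{-1/2}=Z_T\mathsf b^{1/2}+o(1)$. Hence, in Frobenius norm,

$$M^{-1}D_TM^{-1}=\sum_{i\in T}\xi_ib_i^2(V_i-\rho I)+o(\sqrt r\,|\zeta|).$$

By polarization in Lemma 1(c), its inner product with $D_1$ is $o(r|\zeta|^2)$. This proves (17).

Next put $\zeta_i'=\zeta_i/\sqrt{\alpha_i}$. Then $\zeta^\top K^+\zeta=2v^\top\Omega^{-1}v$ with $v=(0,W\zeta')$, and

$$\begin{aligned}v^\top\Omega^{-1}v&\ge(W\zeta')^\top B^{-1}W\zeta'\\&\ge(1-o(1))\min_d\Big\{a|W\zeta'-X_Td|^2+\sum_{i\in T}|d_i|^2/\gamma_i\Big\}.\end{aligned}$$

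Apply $\Pi$ inside the first norm, so that only the scalars $\hat z_i^\top d_i$ remain there. The minimum is then at least $\lambda\sum_ib_i\zeta_i'^2=(\lambda+o(1))|\zeta|^2$. This completes (b).

For (c), note that $K^-_{ii}\ge1$. Decompose $\mathbf 1=k\rho\zeta^0+\zeta$, where $\zeta\perp\mathbf 1$ and $|\zeta|^2\le k^2\rho$. This gives $\mathbf 1^\top K^-\mathbf 1/k\le3k\rho=o(k)$. With (17), it follows that all but $o(k)$ eigenvalues of $K^-$ are $1+o(1)$.

Finally, $\Omega^{-1}=aI+o(1)$ up to a matrix of rank $o(n)$, and $\alpha_i=a+o(1)$ outside $T$. Thus $K^+-2W^\top W$ is the sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$. □

The limiting spectrum of $2W^\top W-I$ is positive up to the aspect ratio

$$\kappa_*=(1-1/\sqrt2)^2=\tfrac32-\sqrt2.$$

Let $\nu_\kappa$ be the Marchenko–Pastur law of $W^\top W$. The exponent arising from (14) will be

$$\Sigma(\kappa)=h-\ln a+\kappa\ln\frac{eh}\kappa+\Lambda(\kappa),\qquad\Lambda(\kappa)=\kappa\int\ln|2x-1|\,d\nu_\kappa(x). \tag{18}$$

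**Lemma 6.** *If $1<a<\sqrt2$, then $\Sigma\le0$, with equality only at $\kappa_a=(a-1)(2-a)/(2a)<\kappa_*$. If $a>\sqrt2$, then*

$$\Sigma(\kappa_*)=\frac{a-\sqrt2}2-\ln\frac a{\sqrt2}+\kappa_*\ln\frac{a-1}{\sqrt2-1}>0. \tag{19}$$

**Proof.** For $\mu>0$, the limit of $\frac1n\ln\det(WW^\top+\mu I)$ is

$$\kappa\ln(1+\varsigma)+\mu\varsigma-\ln\varsigma-1,\qquad\text{where}\quad\frac\kappa{1+\varsigma}+\mu=\frac1\varsigma;$$

see [14]. Continue this identity through a half-plane to $\mu=-1/2$, and substitute $\varsigma=-2/(1+t)$. With $\varphi(t)=\operatorname{Re}[\ln(1+t)-t/2]$, we obtain

$$\Sigma(\kappa)=\varphi(t)-\varphi(a-1)+\kappa\ln\frac{a-1}{|t|},\qquad\kappa=\frac t{1+t}-\frac t2.$$

Here $t$ is continuous in $\kappa$ and starts at zero. The second equation is a stationarity condition for the first, so $\Sigma'(\kappa)=\ln((a-1)/|t|)$.

On $[0,\kappa_*]$, the root $t$ increases from 0 to $\sqrt2-1$. For larger $\kappa$, the roots are either conjugate with $|t|=\sqrt{2\kappa}$, or both below $-1$. In either case $|t|\ge\sqrt2-1$. The first claim follows, with the maximum attained at $t=a-1$.

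For the second claim, (19) equals $\int_{\sqrt2-1}^{a-1}(\kappa_*-t\varphi'(t))\,dt/t$. The function $t\varphi'(t)$ attains its maximum $\kappa_*$ on $t>0$ only at $\sqrt2-1$. □

### 4.3. Below the Threshold

The *screening point* gives equal weight to the $n$ components with the largest $y^\top V_iy$, $i\ge1$, and zero weight to all others. It is scaled so that $y^\top\Omega^{-1}y=n$.

**Theorem 2** (Uniqueness and Global Convergence). *Let Assumptions 1 and 2 hold with $c<c_*$. There is an $\eta>0$ such that the following statements hold with probability tending to one.*

1. *The window $\mathcal W_\eta$ contains exactly one KKT point, the global minimizer $\hat\gamma$ of $G$.*
2. *We have $G(\hat\gamma)=G_0-n\ln a+o(n)$ and $\hat\gamma_0=0$. The number of non-zero entries of $\hat\gamma$ is $n(a-1)(2-a)/(2a)+o(n)$.*
3. *PX-CD and PXI-CD, with exact coordinate updates, converge to $\hat\gamma$ from every point of $\mathcal W_\eta$. The screening point lies in $\mathcal W_\eta$. If $c=0$, so does $(|y|^2/n,0,\dots,0)$.*

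**Proof.** *Step 1: reduction to (14).* Work on $\mathcal D$ and on the event of Proposition 1. The rescaling in Section 4.1 is then by a factor $1+o(1)$. By Lemma 1(f), every KKT point in $\mathcal W$ has $\operatorname{tr}\Omega^{-1}>n$, and hence $\gamma_0=0$.

Let $\mathcal P$ consist of this inequality, the conclusions of Proposition 1, and Lemma 1(a–c) for the active blocks. Since $k\rho\theta\ge1/a-o(1)$, we have $k\rho\to\infty$. All hypotheses of Lemma 4 then hold.

Using $\binom mk(1-q)^{m-k}\le q^{-k}$ and $|\Omega u|\ge1$, we obtain

$$\binom mk(1-q)^{m-k}\frac{\det\Omega}{|\Omega u|^n}\prod_if(\alpha_i)\le a^{-n}e^{hn+|Y|+o(n)}\Big(\frac{r(h+o(1))}a\Big)^k. \tag{20}$$

Since $|T|\ln n=o(n)$, integration over the allowed vectors $\gamma$ gives

$$\int\prod_{i\in T}(1+\gamma_i)^{-2}\,d\gamma\le e^{o(n+k)}\frac{(a\rho)^{-k}}{k!}. \tag{21}$$

For positive semi-definite $A$ and $A'$, we have $|\det(A-A')|\le\det(A+A')$. Hadamard's inequality therefore gives

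$$|\det(H/r)|\le\prod_i3\|Z_i^\top\Omega^{-1}Z_i\|^2\le\prod_iC(1+\gamma_i)^{-2}.$$

So (14) is at most $C^{n+k}n^k/k!$. For a large constant $L$, all support sizes $k>Ln$ together contribute at most $e^{-n}$.

*Step 2: the sharp count.* Fix $k\le Ln$ and $\gamma$. Outside an event of probability $e^{-\omega_nn}$ with $\omega_n\to\infty$, the following hold:

- $Y=o(n)$ and $\|W\|\le\theta^{-1/4}$.
- The lower-right block of $R$ is $I/a+o(1)$, by (5).
- The spectral distribution of $W^\top W$ is close to $\nu_{k/n}$ when $k/n$ is bounded away from zero [15].

By Step 1 and Cauchy–Schwarz, the exceptional event contributes at most $e^{-n}$ to the count.

We have $\sum_ix_i^2=1$ and $x_i^2\le\rho$. Hence $R_{11}=1-o(1)$, and the rest of the first column of $R$ has norm at most $\|W\|\sqrt\theta=o(1)$. Thus (15) holds, and Lemma 5 applies.

The function $\ln|x|$ is upper semi-continuous, and the trace-norm bound controls its upper tail. Therefore $\ln|\det K|\le n\Lambda(k/n)+o(n)$. Since $\det(H/r)=\det K\prod_i\alpha_i^2$, Equations (20) and (21) bound the remaining contribution by

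$$e^{o(n)}a^{-n}e^{hn}\frac{((h+o(1))n)^k}{k!}e^{n\Lambda(k/n)}. \tag{22}$$

For $a>1$ this is $e^{n\Sigma(k/n)+o(n)}$. By Lemma 6, it is always at most $e^{o(n)}$, and it is exponentially small unless $k/n$ is close to $\kappa_a$. For $a=1$ the same conclusions, with $\kappa_1=0$, follow directly from (22).

When $k/n$ is close to $\kappa_a<\kappa_*$, the Gaussian bound on the smallest singular value [16] gives $2\lambda-1\ge\delta$, except with probability $e^{-\delta n}$. Our bound on the integrand was deterministic. Points whose Hessian is not positive definite therefore contribute at most $e^{-\delta n+o(n)}$.

By Markov's inequality, outside a negligible event, every KKT point in $\mathcal W$ has $(\kappa_a+o(1))n$ non-zero entries, a positive definite Hessian and strict inactive inequalities. Each is thus a strict local minimum and an isolated KKT point.

*Step 3: uniqueness.* Take two KKT points in $\mathcal W$, with matrices $\Omega_1$ and $\Omega_2$. On the segment between them, $y^\top\Omega^{-1}y\le n$ by convexity. Let $E_j$ be the positive part of $a\Omega_j-I$. By (9), $\ln\det(I+E_j)=o(n)$. On the segment,

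$$\ln\det(a\Omega)\le\ln\det(I+E_1+E_2)\le\ln\det(I+E_1)+\ln\det(I+E_2)=o(n).$$

The segment therefore lies in a window $\mathcal W'$ of width $o(1)$, to which Steps 1 and 2 also apply. This window is compact by Proposition 1.

Projected gradient descent with a small fixed step is a continuous self-map of $\mathcal W'$. Each orbit converges to one of the finitely many KKT points. These are strict local minima, so their basins are relatively open and disjoint. The segment is connected and hence lies in one basin. Its endpoints are fixed points, so they coincide.

The sequence $\eta_n$ was arbitrary. It follows that some fixed $\eta>0$ has the following property for all large $n$. On $\mathcal D$, except with probability $e^{-\eta n}$, the window $\mathcal W_\eta$ is compact and contains at most one KKT point. Otherwise, failures with $\eta=1/j$ at increasing sample sizes $n_j\ge j^2$ would define a sequence $\eta_n$ contradicting what we have proved.

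*Step 4: the algorithms.* Rotate $\hat y$ to the first coordinate vector, so that screening uses only the first rows of the blocks. For fixed $\epsilon>0$, the number of $i$ with $\hat y^\top V_i\hat y\ge(a-\epsilon)\rho$ is binomial, with mean much larger than $n$.

Give the selected components weight one. Outside a negligible event, $\Omega_{11}\ge(a-o(1))r$, and the lower-right block has average eigenvalue $(1+o(1))r$. The Schur complement $1/(\Omega^{-1})_{11}$ is $\Omega_{11}$ times a $\mathrm{Beta}\big(\frac{nr-n+1}2,\frac{n-1}2\big)$ variable, which is $1-o(1)$ outside a negligible event. After optimal scaling, the arithmetic–geometric mean inequality gives $G\le G_0-n\ln a+o(n)$.

Thus a window of width $o(1)$ contains the screening point, and hence the global minimizer. This proves statements 1 and 2.

Each update of PX-CD or PXI-CD is the unique minimizer, along one coordinate, of a convex upper bound on $G$ [1]. The bound is tangent to $G$ whenever it is refreshed. All intermediate iterates stay in $\mathcal W_\eta$. One cycle is therefore a continuous self-map of this compact set, and it strictly decreases $G$ except at KKT points. Every limit point is thus $\hat\gamma$.

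*Step 5: the general response.* Under Assumption 2, scale $\gamma^\circ$ to have mass one. After removing its $\lceil n/r\rceil$ largest components, the remaining weights on $V_1,\dots,V_m$ are $o(1)$. By (5), $\Omega(\gamma^\circ)$ equals $I+o_P(1)$ plus a positive semi-definite matrix of trace $o_P(n)$. The log-likelihood ratio against $\mathcal N(0,I)$ then satisfies

$$\tfrac12\big(|y|^2-y^\top\Omega(\gamma^\circ)^{-1}y-\ln\det\Omega(\gamma^\circ)\big)\le o_P(n).$$

Choose $\eta_n\to0$ so slowly that this is at most $n\eta_n$ with probability tending to one. All exceptional events above then have vanishing probability under Assumption 2. The probability of $\mathcal D$ is unchanged. □

### 4.4. Above the Threshold

**Theorem 3** (Exponentially Many Minima in the Window). *Let Assumption 1 hold with $c>c_*$, and let the response be pure noise. For $\eta>0$, let $\mathcal N_\eta$ be the number of strict local minima of $G$ in $\mathcal W_\eta$. Then*

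$$\liminf_{n\to\infty}\frac1n\ln\mathbb E\,\mathcal N_\eta\ge\Sigma(\kappa_*)>0,$$

*where $\Sigma(\kappa_*)$ is given by (19).*

**Proof.** Fix $0<\kappa<\kappa_*$ and put $k=\lfloor\kappa n\rfloor$. Define $a_n$ by $m\,\mathbb P(\chi_r^2>ra_n)=k$. Then $a_n\to a$.

In (14), write $\gamma=s\xi/\rho$ with $\xi$ uniform on the unit simplex. The volume element becomes $\rho^{-k}s^{k-1}ds/(k-1)!$ times the law of $\xi$. With probability tending to one, $\max_i\xi_i\le2(\ln n)/k$. For bounded $s$ this gives $\max_i\gamma_i=o(1)$, and (5) gives $B=s(I+o(1))$.

Also with probability tending to one, the $X_i$ satisfy Lemma 1(b,c), $XX^\top=k\rho(I+o(1))$ and $Y=o(n)$. In addition, $W^\top W$ obeys the Marchenko–Pastur law, including its edges. None of these events depends on $s$.

Restrict to these events, and restrict $s$ so that $a_n\le\bar\alpha\le a_n(1+1/n)$. This leaves an interval of length of order $1/n$, on which $s=1/a+o(1)$.

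By (13), $1-1/n\le|x|^2\le1$. The rest of the first column of $\Omega$ has norm at most $\|W\|\max_i\sqrt{\gamma_i}=o(1)$. Therefore

$$\Omega=\operatorname{diag}(1,I/a)+o(1).$$

So the fixed point solves the equalities in (12), $\operatorname{tr}\Omega^{-1}>n$, and $\det\Omega/|\Omega u|^n=a^{-n}e^{o(n)}$. The corresponding value of $(G-G_0)/n$ is

$$\tfrac1n\ln\det\Omega-\ln|\Omega u|^2=-\ln a+o(1),$$

so the point lies in $\mathcal W_\eta$.

Let $\Omega_{21}$ be the first column of $\Omega$ without its first entry. The blocks of the vector $e$ in (13) are $\sqrt{\gamma_i}(z_i-X_i^\top B^{-1}\Omega_{21})$. Hence, uniformly in $i$,

$$0\le r(\alpha_i-\tau_i)\le3\rho\alpha_i+o(1)=o(1).$$

Also $r(\tau_i-\bar\alpha)=\langle B^{-1},X_iX_i^\top-\rho I\rangle$. Writing $B^{-1}=aI+o(1)$ and using Lemma 1(b,c), we get $r\sum_i(\tau_i-\bar\alpha)^2=o(n)$. A second-order expansion of $\ln f$ and Lemma 4(b) now give

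$$\prod_if(\alpha_i)=f(\bar\alpha)^ke^{hn+o(n)}.$$

By Lemma 4(a), $q=(1+o(1))k/m$. Thus $\binom mkq^k(1-q)^{m-k}=e^{o(n)}$.

Since $\alpha_i=O(1)$ and $\|W\|=O(1)$, attaching the first rows to the $X_i$ preserves Lemma 1(b,c). Lemma 5 therefore applies with $T=\emptyset$. As $\kappa<\kappa_*$, the eigenvalues of $K|_{\mathbf 1^\perp}$ are bounded below by a positive constant. Hence $H\succ0$ and

$$\det(H/r)\ge a^{2k}e^{n\Lambda(\kappa)-o(n)}.$$

Multiplying the factors in (14) gives $\mathbb E\mathcal N_\eta\ge e^{n\Sigma(\kappa)-o(n)}$. Now let $\kappa\uparrow\kappa_*$. □

The numerical inequalities in Section 3.2 are strict, so Proposition 1 also holds for $c$ slightly above $c_*$. In that range, $G_0-n\ln a+o(n)$ is still the minimum of $G$ with high probability. For larger $c$, we only claim that it is an upper bound on the minimum.

## 5. Conclusions

For Wishart components in the regime of Assumption 1, having more components than observations does not by itself obstruct maximum likelihood. The objective can have very many spurious minima (Theorem 1). Nevertheless, under Assumption 2 and below the threshold $\ln m\sim c_*r$, its near-optimal window contains a single KKT point, which coordinate descent finds (Theorem 2). The threshold is reached when the MLE uses $(3/2-\sqrt2)n$ components and its Hessian loses its spectral gap. The estimate itself overfits, since $\hat\gamma_0=0$ even for pure noise.

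The proof suggests the finite-sample rule $m\,\mathbb P(\chi_r^2>\sqrt2\,r)\approx\kappa_*n$ for the transition. For $n=500$ and $r=102,51,20,10$, it gives roughly $m=11000,1600,420,260$. The genetic experiments in Table 7 of [1] used $m=100,200,500,1000$ at these ranks. The reported objective gaps between the two algorithms were $0.0,0.1,6.3,9.1$, so the two large gaps are the two cases beyond the rule. This comparison is only heuristic, because those designs are neither Gaussian nor asymptotic.

Theorem 3 concerns an expectation, and we have not shown that a typical data set has exponentially many minima in the window. Bounded rank, correlated designs and strong sparse signals are also outside Theorems 2 and 3.

## Abbreviations

| | |
|---|---|
| KKT | Karush–Kuhn–Tucker |
| MLE | Maximum likelihood estimate |
| MM | Minorization–maximization |
| PX-CD, PXI-CD | The parameter-expanded coordinate-descent algorithms of [1] |

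## Appendix A. Proof of Lemma 1

**(b)** Apply the Gaussian singular-value bounds [16] and chi-squared tail bounds. Then take a union bound, using $\ln m=O(r)$.

**(a)** By (b), and because $r^2\gg\ln m$, we have $\operatorname{tr}(V_iV_j)=(1+o(1))r\rho$ for all distinct $i,j\ge1$. Expanding the square gives the Frobenius bound.

For the spectral bounds we use (6), as is done for projection pursuit in [17]. Let $\mathcal H$ be the set of vectors in $\mathbb R^{mr}$ whose blocks have squared norms in $[(\underline a-\epsilon)\rho,(a+\epsilon)\rho]$. With probability tending to one, $g\in\mathcal H$ and $|g'|<1+\epsilon$.

Take $\psi=-\omega^\top b$, with $\omega$ ranging over compact sets of points at distance at least $1+\epsilon$ from $\mathcal H$. It follows that $Z^\top v$ is within $1+\epsilon$ of $\mathcal H$ for every unit $v$. The triangle inequality in the $\gamma$-weighted norm gives (a).

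**(c)** We use Theorem 3.3 of [18], as was done for rank one in [19]. Suppose that $m$ independent vectors in $\mathbb R^D$ have uniformly sub-exponential marginals, and that all their squared norms are $(1+o(1))D$ with high probability. The theorem states that, after division by $\sqrt D$, their restricted isometry constant of order $k$ is at most

$$C\sqrt{k/D}\,\ln\frac{em}{k\sqrt{k/D}}+o(1),$$

with probability tending to one as $k\to\infty$.

The vectors $n(V_i-\rho I)/\sqrt r$ meet these conditions with $D=n^2$, by Bernstein's inequality and (b). For $k=\min(m,\lfloor n\ln n\rfloor)$, the bound is $o(1)$ because $\ln m\le n^{1/3}$.

**(d)** For $|T|=\lceil\beta/\rho\rceil$, we have $\mathbb P(s_{\min}(Z_T)\le\epsilon)\le(C_\beta\epsilon)^{(\beta-1)n}$ for small $\epsilon$ [20]. There are $e^{O(n)}$ such sets.

**(e)** Fix $\theta>0$. Move the mass of all entries $\gamma_i\le\theta$, $i\ge1$, into $\gamma_0$. Round the remaining entries, and $\gamma_0+\mu$, to powers of $1+\theta$. The left side changes by $O(\sqrt\theta)+o(1)$, by (a). So does the right side, whose minimizer satisfies $t\le1/\mu$.

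Only $e^{O(n)}$ rounded vectors remain. For each, the stated formula for the mean is the Shannon-transform form of the Marchenko–Pastur theorem [14, Theorem 2.39]. It holds uniformly, by compactness. Deviations of size $\epsilon$ have probability at most $2e^{-\delta n^2}$ [15]. Take a union bound and let $\theta\to0$.

**(f)** The events $\{nu^\top V_iu\ge r+\sqrt r\}$ have probability tending to $0.239\ldots$. They are defined by one quadratic inequality in $u$, so they form a class of Vapnik–Chervonenkis dimension $O(n)$ [21]. Since $m/n\to\infty$, with high probability every unit $u$ satisfies at least $m/5$ of them.

A pair $(u,M)$ as in (f) would thus give $\sum_i|\langle M,V_i-\rho I\rangle|\ge m\sqrt r/5$. However, symmetrization and contraction give

$$\mathbb E\sup_{\|M\|_F\le3\sqrt n}\sum_{i\ge1}|\langle M,V_i-\rho I\rangle|\le C\big(m\sqrt{r/n}+\sqrt{nmr}\big)=o(m\sqrt r).$$

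Markov's inequality completes the proof. □

## Appendix B. The Function $\Psi$

Let $1\le a\le\sqrt2$. The function $\chi$ is decreasing, convex and log-concave, with $\chi'(2.5)<-1/7<\chi'(3)$. Hence $\Psi(\cdot,t)$ decreases on $[0,2.5]$ when $t\ge7$. When $t\le7$, it increases to infinity on $[3,\infty)$.

Put $p(\ell)=e^{\ell/a}\chi(\ell)$ and $w(\ell)=a\mu e^{\ell/a}$, with $\mu=0.0045$. Then

$$\Psi(\ell,t)=\ln p(\ell)+2J(t\chi(\ell)/a),\qquad\min_{t>0}\{\Psi(\ell,t)+\mu t\}=\ln\big(p(\ell)+w(\ell)\big).$$

For $\ell\ge2.5$, both $p$ and $w$ decrease in $a$. Their values at $a=\sqrt2$, rounded down, are as follows.

| $\ell$ | 2.5 | 3 | 4 | 4.6 | 5.1 | 5.7 | 6.6 | 8 |
|---|---|---|---|---|---|---|---|---|
| $p$ | 1.309 | 1.311 | 1.262 | 1.207 | 1.152 | 1.077 | 0.956 | 0.768 |
| $w$ | 0.037 | 0.053 | 0.107 | 0.164 | 0.234 | 0.358 | 0.676 | 1.821 |

Between consecutive columns, $p$ is at least its smaller endpoint value, by log-concavity. The function $w$ is at least its left endpoint value. Thus $p\ge1.309$ on $[2.5,3]$ and $p+w\ge1.309$ on $[2.5,\infty)$. Since $\ln1.309>0.266$, this proves (11).

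Finally, $\ln p$ is concave, zero at $\ell=0$ and positive at $\ell=3$. It is therefore positive on $(0,3]$. It follows that, for $t\le7$, the function $\Psi$ is non-negative and vanishes only at $(0,a)$.
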